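# Minimax exponents for errors-in-variables regression under self-similar autoregressive designs and normal noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the minimax exponent of errors-in-variables regression with normal noise, when the covariate follows a known first-order autoregression whose coefficient is a contracting similarity and whose innovations take finitely many values and satisfy the open set condition. The noise is a stationary Gaussian sequence with nonsingular spectral density. The responses are bounded, their errors are centered given the covariate and noise sequences, and both the noise and the observed data are geometrically strong mixing. We first construct a finite index $\kappa$, which varies continuously with the noise level. A wavelet-type estimator is then shown to attain the sup-norm rate $n^{-s/(2s+\kappa)+o(1)}$ over Hölder classes of every order $s$, and a matching lower bound is proved. That bound uses binary responses; for $2s\ge\kappa$ it also holds with independent additive errors. Finally, the same exponent is attained when the noise covariance is unknown and only an upper bound for $s$ is given.

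**Keywords** Errors-in-variables · Minimax rate · Normal noise · Strong mixing · Autoregression · Wavelets

## 1 Introduction

We observe $(W_j,Y_j)\in\mathbb R^d\times[-T,T]$ $(j=1,2,\ldots,n)$ in the errors-in-variables model

$$Y_j=m(X_j)+\varepsilon_j,\qquad W_j=X_j+\delta_j, \tag{1}$$

and wish to recover $m$ although the covariates $X_j$ are hidden. Normal noise $\delta_j$ is the standard case in applications (Carroll et al. 2006). It is also a hard one: for independent data, Fan and Truong (1993) show that the minimax rate is a negative power of $\ln n$.

The theory for dependent data has mainly aimed at recovering the rates of the independent case, see Masry (1993). Guo and Liu (2019) assume that the observed data are geometrically strong mixing. Their wavelet estimator has the pointwise rate $n^{-s/(2s+2|\alpha|+d)}$ when the Fourier transform of the noise density decays polynomially with orders $\alpha=(\alpha_1,\ldots,\alpha_d)$. For normal noise, they prove strong consistency. In density deconvolution with super smooth noise, Comte et al. (2008) and Kulik (2008) obtain the same logarithmic rates as under independence.

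All these estimators are built from averages of functions of a single observation. Neighboring observations have been used for parametric problems (Dedecker et al. 2014; McGoff et al. 2015). In general they do not allow one to remove normal noise, even from a deterministic chaotic series. This is shown by Lalley and Nobel (2006), who ask whether estimation is still possible when noise removal is not.

This paper finds the exponent of the minimax rate when the dependence is fully used, for a class of linear processes. For a strictly stationary sequence $Z$, let $\alpha_Z(k)$ be the supremum of $|P(E_1\cap E_2)-P(E_1)P(E_2)|$ over $E_1\in\sigma(Z_j,j\le0)$ and $E_2\in\sigma(Z_j,j\ge k)$. The sequence is geometrically strong mixing if $\alpha_Z(k)$ decays exponentially. We make the following assumptions.

**(A1)** $X_j=AX_{j-1}+\xi_j=\sum_{i\ge0}A^i\xi_{j-i}$, where $A/\rho$ is orthogonal for some $\rho\in(0,1)$. The $\xi_j$ are i.i.d. on a finite set $\mathcal D\subset\mathbb R^d$ of at least two *digits*, with probabilities $p(a)>0$. The quantities $A$, $\mathcal D$ and $p$ are known.

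**(A2)** $\{\delta_j\}$ is a centered stationary Gaussian sequence, independent of $\{\xi_j\}$. It is geometrically strong mixing, and its spectral density matrix is continuous and positive definite on $[-\pi,\pi]$.

With $S_a(x):=Ax+a$, the support of $X_0$ is the self-similar set $\mathcal K=\bigcup_{a\in\mathcal D}S_a(\mathcal K)$. The lower bound also needs the open set condition.

**(A3)** There is an open set $O$ meeting $\mathcal K$ such that the sets $S_a(O)$, $a\in\mathcal D$, are disjoint subsets of $O$.

*Example 1* Let $d=1$ and $X_j=\sum_{i\ge0}2^{-i}\xi_{j-i}$ with $P(\xi_j=\pm1)=1/2$. Then $X_j$ is uniform on $[-2,2]$, and (A3) holds with $O=(-2,2)$. Up to an affine change of scale, this process is an example in Comte et al. (2008), and its time reversal is the doubling map. It can be read as an exponentially weighted sum of past binary exposures.

*Example 2* Assumption (A2) holds for i.i.d. $N(0,\sigma^2I_d)$ noise, and for causal invertible Gaussian ARMA noise with nonsingular innovations (Mokkadem 1988). In particular, it holds for the process in Example 1 of Guo and Liu (2019),

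$$\delta_j=\sum_{i\ge0}2^{-i}e_{j-i},\qquad \{e_j\}\overset{i.i.d.}{\sim}N(0,\sigma^2). \tag{2}$$

The process in Example 1 is not strong mixing (Andrews 1984). The observed data can nevertheless be mixing, as the next lemma shows. Neumann (2011) uses a related coupling for count series. We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\sim b$ if $a\lesssim b\lesssim a$. The value of $c$ may change from line to line.

**Lemma 1** *Assume (A1) and (A2). Given $\{\xi_j\}$ and $\{\delta_j\}$, let the $Y_j$ be independent with laws $\pi(X_j,\cdot)$. Suppose that $\|\pi(x,\cdot)-\pi(x',\cdot)\|_{TV}\lesssim|x-x'|^{\gamma}$ on $\mathcal K$ for some $\gamma\in(0,1]$. Then $\alpha_{(W,Y)}(k)\le\alpha_\delta(k)+c\rho^{\gamma k}$.*

*Proof* Fix $x_*\in\mathcal K$ and put $X_j^*:=X_j-A^j(X_0-x_*)$ for $j\ge k$. This point lies in $\mathcal K$ and depends only on $\xi_1,\ldots,\xi_j$. Define $(W_j^*,Y_j^*)$ by using $X_j^*$ in place of $X_j$.

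Condition on $\{\xi_j\}$, and replace the data at times $j\ge k$ by the starred data. The mean of the Gaussian part moves by a vector of $\ell^2$ norm $\lesssim\rho^k$, and its covariance is bounded below by a multiple of the identity. The laws of the responses move by $\lesssim\sum_{j\ge k}\rho^{\gamma j}$ in total variation. Hence the joint law of the data at times $j\le0$ and $j\ge k$ changes by $\lesssim\rho^{\gamma k}$ in total variation.

Given $\{\delta_j\}$, a past event and a starred future event are independent. Their conditional probabilities are $[0,1]$-valued functions of $(\delta_j)_{j\le0}$ and $(\delta_j)_{j\ge k}$, respectively. The covariance of these functions is at most $\alpha_\delta(k)$ in absolute value. □

For $s>0$, let $H^s(M)$ consist of the functions on $\mathbb R^d$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $M$, and whose derivatives of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$.

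*Example 3* Lemma 1 applies with $\gamma=\min\{s,1\}$, uniformly over $m\in H^s(M)$ with $|m|\le T/2$, to the following two models.

(i) *Binary responses:* $\pi(x,\{\pm T\})=(1\pm m(x)/T)/2$.

(ii) *Additive errors:* the $\varepsilon_j$ are i.i.d. and independent of $\{\xi_j,\delta_j\}$. Their density is $\varphi^4$, where $\varphi\ge0$ is a fixed $C^\infty$ function supported in $[-T/2,T/2]$.

Fix a design and a noise as in (A1) and (A2). Let $\mathcal P_s$ be the set of laws of strictly stationary sequences $\{(\xi_j,\delta_j,Y_j)\}$ with $|Y_j|\le T$ and

$$E(Y_j\mid \xi_i,\delta_i,\ i\in\mathbb Z)=m(X_j),\quad m\in H^s(M),\quad \alpha_{(W,Y)}(k)\le\mu_0e^{-\mu_1k}. \tag{3}$$

We take $\mu_0$ large enough and $\mu_1>0$ small enough for $\mathcal P_s$ to contain Example 3. Let $\|\cdot\|_{\mathcal K}$ be the supremum norm on $\mathcal K$. Our main result is that, under (A1)–(A3), there is a finite number $\kappa$ depending only on the design and the noise such that

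$$\inf_{\hat m}\sup_{\mathcal P_s}E\|\hat m-m\|_{\mathcal K}=n^{-\frac{s}{2s+\kappa}+o(1)}\qquad\text{for every }s>0. \tag{4}$$

So the rate is polynomial at every noise level. In Example 1 with i.i.d. $N(0,\sigma^2)$ noise, $\kappa$ runs continuously through $(1,\infty)$ as $\sigma$ grows. With the noise (2), it has a closed form. The reason for a polynomial rate is simple. At resolution $\rho^k$, the covariate is determined by $k$ digits, and resolving each digit multiplies the variance by a bounded factor. The main work is to show that this factor has a limit although the noisy digits are dependent, and that no estimator, linear or not, can do better.

Section 2 constructs $\kappa$. The upper and lower bounds in (4) are proved in Sects. 3 and 4. The last section treats an unknown noise covariance and unknown smoothness.

## 2 Index of ill-posedness

This section defines $\kappa$ and computes it in an example. The starting point is that

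$$U_j:=W_j-AW_{j-1}=\xi_j+\zeta_j,\qquad \zeta_j:=\delta_j-A\delta_{j-1},$$

and conversely $W_j=\sum_{i\ge0}A^iU_{j-i}$. Since $\rho<1$, the spectral density of $\{\zeta_j\}$ is continuous and positive definite. Hence its covariance operator $\Sigma$ on $\ell^2(\mathbb Z;\mathbb R^d)$ satisfies $\lambda_-I\le\Sigma\le\lambda_+I$ with $0<\lambda_-\le\lambda_+<\infty$.

Let $\Sigma_k$ be the covariance of $(\zeta_1,\ldots,\zeta_k)$, and let $\Sigma_k^\circ$ be its conditional covariance given all the other $\zeta_i$. Then $\lambda_-I\le\Sigma_k^\circ\le\Sigma_k\le\lambda_+I$. We call a symmetric matrix $C$ *regular* if $\frac12\lambda_-I\le C\le2\lambda_+I$. Matrices are indexed by time points, with $d\times d$ entries.

A *word* $u=(u_1,\ldots,u_k)\in\mathcal D^k$ is viewed as a vector in $\mathbb R^{kd}$, and $p(u):=\prod_ip(u_i)$. For a positive definite $kd\times kd$ matrix $C$, let $\xi$ be a random word with law $p$, and let $U=\xi+\zeta$ with an independent $\zeta\sim N(0,C)$. For $g:\mathcal D^k\to\mathbb C$, define

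$$Q_C(g):=E\big|E(g(\xi)\mid U)\big|^2,\qquad V(C):=\sup_{g\text{ real},\ g\ne0}\frac{\|g\|_\infty^2}{Q_C(g)}. \tag{5}$$

We need four lemmas. Part (a) of the first is the usual duality between linear estimators and two-point problems, see Donoho and Liu (1991).

**Lemma 2** *Let $C$ and $C'$ be positive definite.*

*(a) $V(C)<\infty$. For each word $u$ there is a bounded function $\psi_u$ with $E\psi_u(U)^2\le V(C)$ and*

$$E(\psi_u(U)\mid\xi)=I\{\xi=u\}/p(u). \tag{6}$$

*Conversely, $V(C)\le\max_uE\psi_u(U)^2$ for every family satisfying (6).*

*(b) If $C\le C'$, then $Q_{C'}\le Q_C$ and $V(C)\le V(C')$.*

*(c) $Q_{C\oplus C'}(g\otimes g')=Q_C(g)Q_{C'}(g')$ and $V(C\oplus C')=V(C)V(C')$.*

*(d) If $\lambda I\le C\le\lambda'I$ with $\lambda>0$, then $1\le V(\lambda I_d)^k\le V(C)\le V(\lambda'I_d)^k$.*

*Proof* Distinct translates of a normal density are linearly independent. So $Q_C$ is a positive definite quadratic form, and $V(C)<\infty$. Choose $g_u$ with $Q_C(g_u,g)=g(u)$ for all real $g$, and put $\psi_u(U):=E(g_u(\xi)\mid U)$. Then $E[\psi_u(U)g(\xi)]=g(u)$ for all $g$, which is (6). Moreover, $E\psi_u(U)^2=Q_C(g_u)=\sup_gg(u)^2/Q_C(g)\le V(C)$.

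Conversely, (6) gives $g(u)=E[\psi_u(U)E(g(\xi)\mid U)]$, so that $g(u)^2\le E\psi_u(U)^2\,Q_C(g)$. This proves (a).

If $C\le C'$, the observation for $C'$ is obtained by adding independent noise to $U$. Hence (b) follows from Jensen's inequality. The first identity in (c) holds by independence and gives $V(C\oplus C')\ge V(C)V(C')$. Products of the functions in (a) give the reverse inequality. Part (d) follows from (b), (c) and $Q_C(g)\le\|g\|_\infty^2$. □

The next lemma is a partial converse of Lemma 2(b): slightly more noise costs only a small exponential factor. Its proof continues the signal strength analytically. Complex interpolation is used for a related inversion problem, with independent coordinates, by Polyanskiy et al. (2017).

**Lemma 3** *There is a function $\omega(\eta)$, tending to $0$ as $\eta\to0$, such that for all $k$, all regular $kd\times kd$ matrices $C$ and $0<\eta\le1/4$,*

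$$V((1+\eta)C)\le e^{\omega(\eta)k}V(C).$$

*Proof* Fix a real $g$ with $\|g\|_\infty=1$ and write $Q(t):=Q_{t^{-2}C}(g)$. By Lemma 2, $Q(t)$ is nondecreasing and

$$e^{-c_1k}\le Q(t)\le1\qquad(1/2\le t\le1). \tag{7}$$

Put $\theta_u:=C^{-1/2}u$, so that $|\theta_u|\le c_2\sqrt k$. The observation with covariance $t^{-2}C$ is equivalent to $t\theta_\xi+Z$, where $Z$ has the standard normal law $\mathbb G$ on $\mathbb R^{kd}$. For $z\in\mathbb C$, define

$$e_z(u,y):=\exp\{z\,y\cdot\theta_u-z^2|\theta_u|^2/2\},$$

$$N_z(y):=\sum_up(u)g(u)e_z(u,y),\qquad D_z(y):=\sum_up(u)e_z(u,y).$$

Then $Q(t)=\int N_t^2/D_t\,d\mathbb G$.

Choose $c_3$ so large that $\mathcal B:=\{|y|\le c_3\sqrt k\}$ satisfies $P(\theta_\xi+Z\notin\mathcal B)\le\frac12e^{-c_1k}$ for all $k$. Set

$$\Phi(z):=\int_{\mathcal B}|N_z|^2/D_1\,d\mathbb G .$$

Since $|N_1|\le D_1$, (7) gives $\Phi(1)\ge Q(1)/2$. The function $\ln\Phi$ is subharmonic, because $\Phi$ is the squared norm of an entire function with values in a Hilbert space.

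For $y\in\mathcal B$ and $|z-1|\le1$, one has $|e_z(u,y)|\le e^{c_4|z-1|k}e_1(u,y)$. Put $M_0:=e^{2c_4\sqrt\eta\,k}$. It follows that $\Phi(z)\le M_0$ for $|z-1|\le\sqrt\eta$. For real $t\in[1-\sqrt\eta,1-\eta]$, it also follows that $D_t\le M_0D_1$ on $\mathcal B$. Thus $\Phi(t)\le M_0Q(t)\le M_0Q(1-\eta)$ on this segment.

Consider the disc $|z-1|<\sqrt\eta$ slit along the segment. The harmonic measure of the slit at the center is

$$\nu=\frac2\pi\arcsin\frac{1-\sqrt\eta}{1+\sqrt\eta}.$$

The two-constants theorem (Ransford 1995, Chap. 4) gives $\Phi(1)\le M_0Q(1-\eta)^\nu$. With (7),

$$Q(1)\le2e^{\omega(\eta)k}Q(1-\eta),\qquad\omega(\eta):=2c_4\sqrt\eta+c_1(1-\nu).$$

Since $(1+\eta)^{-1/2}\ge1-\eta$, this proves the lemma with an extra factor $2$. To remove it, apply the result to the direct sum of $N$ copies of $C$, take $N$th roots by Lemma 2(c), and let $N\to\infty$. □

Now split $\{1,\ldots,k\}$ into two nonempty sets $F$ and $J$. For $\zeta\sim N(0,C)$, denote the conditional covariance of $\zeta_F$ given $\zeta_J$ by $C^F=[(C^{-1})_{FF}]^{-1}$. The following lemma says that little is gained by revealing a few digits.

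**Lemma 4** *For each $\eta>0$ there is $c_\eta\ge1$ such that, for all $k$, all such splittings and all regular $C$,*

$$V(C)\le c_\eta^{|J|}\,V((1+\eta)C^F).$$

*Proof* Write $\zeta_F=H\zeta_J+\zeta'$, where $\zeta'\sim N(0,C^F)$ is independent of $\zeta_J$ and $\|H\|\le4\lambda_+/\lambda_-$. Fix a word $u$ and put

$$U':=U_F-H(U_J-u_J)=\xi_F+\zeta'+w,\qquad w:=H(u_J-\xi_J).$$

Then $|w|^2\lesssim|J|$, and $w=0$ if $\xi_J=u_J$. Given $\xi$, the vectors $U'$ and $U_J$ are independent.

Let $\psi_1$ and $\psi_2$ be the functions of Lemma 2(a) for $(C_{JJ},u_J)$ and $((1+\eta)C^F,u_F)$, respectively. Set $\tilde\psi(y):=E\psi_2(y+\zeta'')$ with $\zeta''\sim N(0,\eta C^F)$. By conditional independence, $\psi(U):=\psi_1(U_J)\tilde\psi(U')$ satisfies (6).

Shifting the law of $\zeta''$ by $w$ and using the Cauchy–Schwarz inequality gives

$$\tilde\psi(y+w)^2\le\exp\{w^\top(\eta C^F)^{-1}w\}\,E\psi_2(y+\zeta'')^2 .$$

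The exponential is at most $e^{c|J|/\eta}$. Since $\xi_J$ and $\xi_F$ are independent,

$$E\psi(U)^2\le e^{c|J|/\eta}\,V(C_{JJ})\,V((1+\eta)C^F).$$

Parts (a) and (d) of Lemma 2 finish the proof. □

An *$(L,l)$-set* is a finite union of *blocks* of $L$ consecutive integers, with at least $l$ integers between any two blocks.

**Lemma 5** *For each $\eta>0$ there is $l\ge1$ such that the following hold for every $L$ and every $(L,l)$-set $F$ with $N$ blocks.*

*(a) $\mathrm{Cov}(\zeta_F\mid\zeta_i,\ i\notin F)\ge(1+\eta)^{-1}(\Sigma_L^\circ)^{\oplus N}$.*

*(b) If $F\subset\{l+1,\ldots,k-l\}$, then $\Sigma_k^F\le(1+\eta)(\Sigma_L^\circ)^{\oplus N}$.*

*Proof* Let $\Gamma:=\Sigma^{-1}$. The vector $\Gamma_{FF}^{-1}(\Gamma\zeta)_F$ is orthogonal to all $\zeta_i$ with $i\notin F$, and it differs from $\zeta_F$ by an element of their closed span. So the conditional covariance in (a) is $\Gamma_{FF}^{-1}$. In particular, $\Sigma_L^\circ=\Gamma_{BB}^{-1}$ for each block $B$.

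The symbol of $\Gamma$ is continuous. By Fejér's theorem, for each $\eta'>0$ there are $l\ge1$ and a symmetric operator $\tilde\Gamma$ such that $\|\Gamma-\tilde\Gamma\|\le\eta'$ and $\tilde\Gamma_{ij}=0$ for $|i-j|>l$. For $w=\sum_Bw_B$ supported in $F$, this gives

$$\Big|w^\top\Gamma w-\sum_Bw_B^\top\Gamma w_B\Big|\le2\eta'|w|^2. \tag{8}$$

In case (b), $y:=\tilde\Gamma w$ is supported in $\{1,\ldots,k\}$. Hence

$$\begin{aligned}w^\top\Sigma_k^{-1}w&\ge2w\cdot y-y^\top\Sigma y\\&=w^\top\Gamma w-(y-\Gamma w)^\top\Sigma(y-\Gamma w)\ge w^\top\Gamma w-\lambda_+\eta'^2|w|^2.\end{aligned}\tag{9}$$

Also, $\sum_Bw_B^\top\Gamma w_B\ge|w|^2/\lambda_+$. Both claims follow from (8) and (9) by taking $\eta'$ small and inverting the matrices. □

The main theorem of this section shows that $\Sigma_k$ and $\Sigma_k^\circ$ give the same growth rate. The upper bound will use the former, and the lower bound the latter.

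**Theorem 1** *Under (A1) and (A2), the following limits exist and are equal:*

$$\kappa:=\lim_{k\to\infty}\frac{\ln V(\Sigma_k)}{k\ln(1/\rho)}=\lim_{k\to\infty}\frac{\ln V(\Sigma_k^\circ)}{k\ln(1/\rho)}. \tag{10}$$

*Moreover,*

$$\frac1{\min_ap(a)}<V(\lambda_-I_d)\le\rho^{-\kappa}\le V(\lambda_+I_d)<\infty. \tag{11}$$

*If $\{\delta_j\}$ is replaced by $\{\sigma\delta_j\}$, then $\kappa$ is continuous and nondecreasing in $\sigma>0$.*

*Proof* Since $V(\Sigma_k^\circ)\le V(\Sigma_k)$, (10) follows once we show

$$\limsup_{k\to\infty}\frac{\ln V(\Sigma_k)}k\le\liminf_{L\to\infty}\frac{\ln V(\Sigma_L^\circ)}L. \tag{12}$$

Fix $\eta\le1/12$, take $l$ from Lemma 5, and fix $L$. For large $k$, the set $\{l+1,\ldots,k-l\}$ contains an $(L,l)$-set with $N=\lfloor(k-l)/(L+l)\rfloor$ blocks. By Lemmas 4, 5(b), 2 and 3,

$$V(\Sigma_k)\le c_\eta^{k-NL}\,V\big((1+\eta)^2\Sigma_L^\circ\big)^N\le c_\eta^{k-NL}\big[e^{\omega(3\eta)L}V(\Sigma_L^\circ)\big]^N.$$

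Therefore

$$\limsup_{k\to\infty}\frac{\ln V(\Sigma_k)}k\le\frac lL\ln c_\eta+\omega(3\eta)+\frac{\ln V(\Sigma_L^\circ)}L .$$

Neither $l$ nor $c_\eta$ depends on $L$. Taking the lower limit in $L$ and then letting $\eta\to0$ proves (12).

The middle inequalities of (11) follow from Lemma 2(d). For the first one, let $g$ be the indicator of a digit $a$. The posterior probability of $a$ lies strictly between $0$ and $1$, so $Q_{\lambda_-I_d}(g)<p(a)$. The last assertion follows from Lemmas 2(b) and 3. □

For $Z\sim N(0,1)$, put $r(\lambda):=E\tanh^2(\lambda^{-1}+\lambda^{-1/2}Z)$.

**Corollary 1** *Consider the design of Example 1.*

*(a) For the noise (2), $\kappa=\log_2(1+1/r(\sigma^2))$.*

*(b) For i.i.d. $N(0,\sigma^2)$ noise,*

$$\log_2\Big(1+\frac1{r(\sigma^2/4)}\Big)\le\kappa\le\log_2\Big(1+\frac1{r(9\sigma^2/4)}\Big).$$

*In both cases, $\kappa\to1$ as $\sigma\to0$, $\kappa=2\log_2\sigma+O(1)$ as $\sigma\to\infty$, and $\kappa$ takes every value in $(1,\infty)$.*

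*Proof* For one digit and noise variance $\lambda$, one has $E(\xi\mid U)=\tanh(U/\lambda)$. Thus $g(\xi)=g_0+g_1\xi$ satisfies $Q_\lambda(g)=g_0^2+r(\lambda)g_1^2$ and $\|g\|_\infty=|g_0|+|g_1|$. This gives $V(\lambda)=1+1/r(\lambda)$.

In case (a), $\zeta_j=e_j$ and $\lambda_\pm=\sigma^2$. In case (b), one may take $\lambda_\pm=\sigma^2(1\pm\frac12)^2$. Now apply Theorem 1. By dominated convergence, $r(\lambda)\to1$ as $\lambda\to0$, and $\lambda r(\lambda)\to1$ as $\lambda\to\infty$. □

*Remark 1* Writing $\kappa=1+2\alpha$ in Corollary 1 turns the exponent in (4) into $s/(2s+2\alpha+1)$. This is the exponent that Guo and Liu (2019) obtain for ordinary smooth noise of order $\alpha$. In case (a) with $\sigma=1$, the noise has the same variance as the covariate, and yet $\kappa\approx1.5$. For independent data, Laplace noise already gives $1+2\alpha=5$.

## 3 Convergence rate

We now prove the upper bound in (4), which does not need (A3). For a word $u\in\mathcal D^k$, write $S_u:=S_{u_k}\circ\cdots\circ S_{u_1}$. For a sequence $Z$, write $Z_{[j]}:=(Z_{j-k+1},\ldots,Z_j)$. Then $X_j=S_{\xi_{[j]}}(X_{j-k})$, and

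$$\gamma_u:=E(m(X_j)\mid\xi_{[j]}=u)=E\,m(S_uX_0).$$

In Example 1, these are the Haar scaling coefficients of $m$ at level $k$, up to normalization.

Given a positive definite matrix $C$, take $\psi_u$ from Lemma 2(a) and define

$$\hat\gamma_u:=\frac1{n-k}\sum_{j=k+1}^nY_j\bar\psi_u(U_{[j]}),\qquad\bar\psi_u:=\psi_u\,I\big\{|\psi_u|\le\sqrt{nV(C)}\big\}. \tag{13}$$

We pass from these coefficients to a function by average interpolation, as in the wavelets of Donoho (1994). Fix $s_0\ge s$, and let $\Pi$ be the space of restrictions to $\mathcal K$ of polynomials of degree less than $s_0$. For a continuous function $f$ on $\mathcal K$, put $\mathcal Af:=(Ef(S_{u'}X_0))_{u'\in\mathcal D^{k_0}}$.

Since $\Pi$ has finite dimension, each $f\in\Pi$ oscillates by at most $c\rho^{k_0}\|f\|_{\mathcal K}$ on each $S_{u'}(\mathcal K)$. These sets cover $\mathcal K$. So we can fix $k_0\ge1$ such that $\mathcal A$ is injective on $\Pi$, and choose a linear left inverse $\mathcal R$ with values in $\Pi$.

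For $k\ge k_0$ and $x\in\mathcal K$, let $u''\in\mathcal D^{k-k_0}$ be the first word, in a fixed order, with $x\in S_{u''}(\mathcal K)$. Our estimator is

$$\hat m_{k,C}(x):=\big[\mathcal R(\hat\gamma_{u'u''})_{u'\in\mathcal D^{k_0}}\big](S_{u''}^{-1}x), \tag{14}$$

clipped to $[-T,T]$.

**Lemma 6** *For $0<s\le s_0$ and every law in $\mathcal P_s$,*

$$\|\hat m_{k,C}-m\|_{\mathcal K}\lesssim\rho^{ks}+\max_{u\in\mathcal D^k}|\hat\gamma_u-\gamma_u|.$$

*Proof* Fix $u''$ and put $f:=m\circ S_{u''}$. Then $\gamma:=(\gamma_{u'u''})_{u'}=\mathcal Af$. By Taylor's theorem, there is $f_0\in\Pi$ with $\|f-f_0\|_{\mathcal K}\lesssim\rho^{ks}$. The claim follows from

$$\mathcal R\hat\gamma-f=\mathcal R(\hat\gamma-\gamma)+\mathcal R\mathcal A(f-f_0)+(f_0-f).$$

Clipping does not increase the error, because $|m|\le T$ on $\mathcal K$. □

We also need a Bernstein inequality of Bosq and Blanke (2007), stated as Lemma 3 in Guo and Liu (2019). Taking $\lfloor n/(2q)\rfloor$ pairs of blocks there, and bounding each covariance by the variance, gives the following form.

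**Lemma 7** *Let $\{Z_j\}$ be real and strictly stationary, with $EZ_j=0$ and $|Z_j|\le\Theta$. For $y>0$ and integers $1\le q\le n/2$,*

$$P\Big(\Big|\frac1n\sum_{j=1}^nZ_j\Big|>y\Big)\le4\exp\Big\{-\frac{c\,ny^2}{q(EZ_1^2+\Theta y)}\Big\}+\frac{16\Theta}y\alpha_Z(q),$$

*where $c>0$ is an absolute constant.*

**Theorem 2** *Assume (A1) and (A2). Choose $k=k_n$ with $\rho^{-k}=n^{1/(2s+\kappa)+o(1)}$, and let $\hat m_n:=\hat m_{k,\Sigma_k}$. Then there is a sequence $a_n=n^{-s/(2s+\kappa)+o(1)}$ such that, for large $n$,*

$$\sup_{\mathcal P_s}P\big(\|\hat m_n-m\|_{\mathcal K}>a_n\big)\le e^{-c\ln^2n}. \tag{15}$$

*In particular, $\sup_{\mathcal P_s}E\|\hat m_n-m\|_{\mathcal K}\le n^{-s/(2s+\kappa)+o(1)}$, and the same rate holds almost surely under each law in $\mathcal P_s$.*

*Proof* Write $V:=V(\Sigma_k)$ and note that $k\lesssim\ln n$. By (3), (6) and the independence of $\{\xi_j\}$ and $\{\delta_j\}$,

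$$E[Y_j\psi_u(U_{[j]})]=E\big[m(X_j)I\{\xi_{[j]}=u\}\big]/p(u)=\gamma_u .$$

The truncation in (13) changes this mean by at most $TV/\sqrt{nV}$. So $|E\hat\gamma_u-\gamma_u|\le T\sqrt{V/n}$.

The centered summands $Z_j$ of (13) satisfy $|Z_j|\le2T\sqrt{nV}$ and $EZ_j^2\le T^2V$. They depend only on the data at times $j-k,\ldots,j$, so $\alpha_Z(q)\le\mu_0e^{-\mu_1(q-k)}$ for $q>k$. Apply Lemma 7 with $q=\lceil\ln^2n\rceil$ and $y=\sqrt{V/n}\,\ln^4n$. This gives

$$P(|\hat\gamma_u-E\hat\gamma_u|>y)\le e^{-c\ln^2n}.$$

There are only $n^{O(1)}$ words. By Lemma 6, outside an event of probability $e^{-c\ln^2n}$,

$$\|\hat m_n-m\|_{\mathcal K}\lesssim\rho^{ks}+\sqrt{V/n}\,\ln^4n.$$

Theorem 1 gives $V=\rho^{-k\kappa}n^{o(1)}$, and (15) follows. The remaining claims follow from $\|\hat m_n-m\|_{\mathcal K}\le2T$ and the Borel–Cantelli lemma. □

*Remark 2* In Corollary 1(a), the functions in (13) are explicit:

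$$\psi_u(U)=\prod_{i=1}^k\Big(1+\frac{u_i\tanh(U_i/\sigma^2)}{r(\sigma^2)}\Big).$$

In that case, $\hat m_n(x)$ is computed in $O(n\ln n)$ operations at each point.

## 4 Lower bound

The coefficients (13) are linear in the responses. A general estimator can also use products such as $Y_jY_{j+1}$. These matter, because $g(X_j)g(X_{j+1})$ can be easy to predict from $\{W_i\}$ even when $g(X_j)$ is not. We remove such products by supporting the perturbation on words that cannot overlap one another, a device from synchronizable codes (Gilbert 1960).

**Lemma 8** *Assume (A1)–(A3) and let $0<\kappa'<\kappa$. There are a constant $c_*$ and an infinite arithmetic progression of integers $k$ with the following property. For each such $k$ there is $g\in C^\infty(\mathbb R^d)$ such that*

*(a) $\|g\|_{\mathcal K}=\|g\|_\infty=1$, and the derivatives of each order $i$ are bounded by $c_i\rho^{-ki}$, with $c_i$ independent of $k$;*

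*(b) for every finite $\mathcal I\subset\mathbb Z$,*

$$E\Big|E\Big(\prod_{j\in\mathcal I}g(X_j)\ \Big|\ W_i,\ i\in\mathbb Z\Big)\Big|^2\le\big(c_*\rho^{\kappa'k}\big)^{|\mathcal I|}.$$

*Proof* Choose $\eta\le1/4$ with $\omega(\eta)<(\kappa-\kappa')\ln(1/\rho)$, and take $l$ from Lemma 5. By Theorem 1 and Lemma 3, we can fix $L$ so large that

$$V(C)\ge\rho^{-\kappa'b},\qquad\text{where } C:=(1+\eta)^{-1}\Sigma_L^\circ,\quad b:=L+l. \tag{16}$$

Choose a real function $h$ on $\mathcal D^L$ with $\|h\|_\infty=1$ and $Q_C(h)=1/V(C)$. Constants below may depend on $L$ and $l$, but not on $k$ or $\mathcal I$.

Fix two distinct digits $a$ and $a'$. For $N\ge1$ and $k=(N+1)b+l$, call a word *admissible* if it has the form

$$u=(a')^{b}\,a^{l}\,u^{(1)}a^{l}\,u^{(2)}a^{l}\cdots u^{(N)}a^{l},\qquad u^{(i)}\in\mathcal D^L,$$

where powers denote repetition. The positions of $u^{(1)},\ldots,u^{(N)}$ are the *free blocks*. Set $G(u):=\prod_{i=1}^Nh(u^{(i)})$ for admissible $u$, and $G(u):=0$ otherwise.

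Two admissible words cannot occur in one sequence at a distance $0<D<k$. Indeed, the later word would force the digit $a'$ at the positions $D+1,\ldots,\min\{D+b,k\}$ of the earlier one. If $D\le b$, these include position $b+1$. If $D+b>k$, they include position $k$. Otherwise, they are $b>L$ consecutive positions after position $b$. In every case, one of them must carry the digit $a$, which is a contradiction.

Take $\beta\in C^\infty$ with compact support in $O$, such that $0\le\beta\le1$ and $\beta=1$ at some point of $\mathcal K$. Define

$$g(x):=\sum_{u\in\mathcal D^k}G(u)\,\beta(S_u^{-1}x).$$

By (A3), the open sets $S_u(O)$ are disjoint, and (a) follows. Since $S_a(\bar O)\subset\bar O$ for all $a$, one has $\mathcal K\subset\bar O$. So $X_j$ lies in the closure of $S_{\xi_{[j]}}(O)$, which meets no other $S_u(O)$. Thus

$$g(X_j)=G(\xi_{[j]})\,\beta(X_{j-k}). \tag{17}$$

It remains to prove (b). The product vanishes unless the points of $\mathcal I$ are at least $k$ apart. In that case, the free blocks of the words $\xi_{[j]}$, $j\in\mathcal I$, form an $(L,l)$-set $F$ with $N|\mathcal I|$ blocks.

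Put $\zeta':=\zeta_F-E(\zeta_F\mid\zeta_{F^c})$. The sequence $\{U_i\}$, and hence $\{W_i\}$, is a function of $(\xi_{F^c},\zeta_{F^c})$ and $\xi_F+\zeta'$. Moreover, $(\xi_{F^c},\zeta_{F^c})$ is independent of $(\xi_F,\zeta')$. By Jensen's inequality and Lemmas 5(a), 2(b) and 2(c),

$$E\Big|E\Big(f(\xi_{F^c})\prod_Bh_B(\xi_B)\ \Big|\ W_i,\ i\in\mathbb Z\Big)\Big|^2\le\prod_BQ_C(h_B) \tag{18}$$

for every $f$ with $|f|\le1$ and all complex functions $h_B$ on $\mathcal D^L$. Here $B$ runs over the blocks of $F$.

The factors $\beta(X_{j-k})$ in (17) depend on the earlier blocks, so (18) does not apply directly. We separate the blocks by writing $\beta(y)=\int\check\beta(t)e^{\mathrm it\cdot y}dt$, where $\check\beta$ decreases rapidly. For fixed $(t_j)_{j\in\mathcal I}$,

$$\sum_{j\in\mathcal I}t_j\cdot X_{j-k}=\sum_{i\in\mathbb Z}w_i\cdot\xi_i,\qquad|w_i|\le\sum_{j\in\mathcal I,\ j-k\ge i}\rho^{\,j-k-i}|t_j| .$$

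Hence $\prod_{j\in\mathcal I}G(\xi_{[j]})e^{\mathrm it_j\cdot X_{j-k}}$ has the form in (18), with $h_B(u)=h(u)e^{\mathrm iw_B\cdot u}$.

The function $Q_C^{1/2}$ is a norm and is bounded by $\|\cdot\|_\infty$. Therefore

$$Q_C(h_B)^{1/2}\le V(C)^{-1/2}+c\sum_{i\in B}\min\{1,|w_i|\}\le V(C)^{-1/2}\exp\Big(c'\sum_{i\in B}\min\{1,|w_i|\}\Big).$$

By subadditivity of $\min\{1,\cdot\}$,

$$\sum_{i\in\mathbb Z}\min\{1,|w_i|\}\le\sum_{j\in\mathcal I}\sum_{i\ge0}\min\{1,\rho^i|t_j|\}\lesssim\sum_{j\in\mathcal I}\ln(2+|t_j|).$$

It follows that

$$\prod_BQ_C(h_B)^{1/2}\le V(C)^{-N|\mathcal I|/2}\prod_{j\in\mathcal I}(2+|t_j|)^{c''}.$$

By Minkowski's inequality and (18), the left-hand side of (b) is at most

$$\Big[V(C)^{-N}\Big(\int|\check\beta(t)|(2+|t|)^{c''}dt\Big)^2\Big]^{|\mathcal I|}.$$

The integral is finite, and $V(C)^{-N}\lesssim\rho^{\kappa'k}$ by (16). □

**Theorem 3** *Assume (A1)–(A3), and let $s>0$ and $0<\kappa'<\kappa$. There is $c>0$ such that, for large $n$,*

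$$\sup_{x\in\mathcal K}\ \inf_{\hat m}\ \sup_mE|\hat m(x)-m(x)|\ge c\,n^{-\frac s{2s+\kappa'}}$$

*holds in each of the following cases:*

*(a) the inner supremum runs over the binary models of Example 3(i);*

*(b) $2s\ge\kappa$, and the inner supremum runs over the additive models of Example 3(ii).*

*Consequently, (4) holds.*

*Proof* Take $k$ and $g$ from Lemma 8 with $\rho^{k(2s+\kappa')}\sim n^{-1}$. Put $\Delta:=c_0\rho^{ks}$, $m_0:=0$ and $m_1:=\Delta g$. For small $c_0$, Lemma 8(a) shows that $m_1\in H^s(M)$ and $|m_1|\le T/2$. It also gives a point $x\in\mathcal K$ with $|m_1(x)|=\Delta$.

Let $P_0$ and $P_1$ be the corresponding laws of the $n$ observations. For any estimator,

$$E_0|\hat m(x)|+E_1|\hat m(x)-m_1(x)|\ge\Delta\big(1-\|P_0-P_1\|_{TV}\big).$$

So it suffices to bound the total variation distance away from $1$.

(a) Let $\pi_0$ be the uniform law on $\{\pm T\}$, and let $\tau(y):=\Delta y/T^2$. Under $P_0$, the responses are i.i.d. with law $\pi_0$ and independent of $W:=(W_1,\ldots,W_n)$. Under $P_1$, they have conditional densities $1+g(X_j)\tau(y)$ with respect to $\pi_0$. We use only that

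$$\int\tau\,d\pi_0=0,\qquad\tau_2:=\int\tau^2d\pi_0\lesssim\Delta^2. \tag{19}$$

The likelihood ratio is

$$\frac{dP_1}{dP_0}=\sum_{\mathcal I\subset\{1,\ldots,n\}}\ \prod_{j\in\mathcal I}\tau(Y_j)\ E\Big(\prod_{j\in\mathcal I}g(X_j)\ \Big|\ W\Big).$$

By (19), its terms are orthogonal under $P_0$. Jensen's inequality and Lemma 8(b) give

$$E_0\Big(\frac{dP_1}{dP_0}\Big)^2\le\big(1+c_*\tau_2\rho^{\kappa'k}\big)^n\le\exp(c\,c_0^2).$$

For small $c_0$, this is at most $2$. Then $\|P_0-P_1\|_{TV}\le1/2$.

(b) Write $\phi_\theta(y):=\varphi^4(y-\theta)$. For $|\theta|\le\Delta$, let

$$\pi_\theta:=\frac{1+\theta/\Delta}2\,\phi_\Delta+\frac{1-\theta/\Delta}2\,\phi_{-\Delta}.$$

Replace the conditional density $\phi_{m(X_j)}$ of each response by $\pi_{m(X_j)}$, and call the resulting laws $\tilde P_0$ and $\tilde P_1$. They have the form treated in (a), with $\tau=(\phi_\Delta-\phi_{-\Delta})/(\phi_\Delta+\phi_{-\Delta})$. Condition (19) holds, because $\tau_2\le\int(\phi_\Delta^{1/2}-\phi_{-\Delta}^{1/2})^2\lesssim\Delta^2$. Hence $\|\tilde P_0-\tilde P_1\|_{TV}\le1/2$ for small $c_0$.

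The function $\theta\mapsto\pi_\theta(y)$ is the linear interpolant of $\theta\mapsto\phi_\theta(y)$ at $\pm\Delta$. Since $|(\varphi^4)''|\lesssim\varphi^2$,

$$|\phi_\theta(y)-\pi_\theta(y)|\lesssim\Delta^2\big(\varphi(y-\theta)+\Delta\big)^2 .$$

Treating the cases $\varphi(y-\theta)\ge\Delta$ and $\varphi(y-\theta)<\Delta$ separately gives $(\phi_\theta-\pi_\theta)^2/(\phi_\theta+\pi_\theta)\lesssim\Delta^4$. Both densities are supported in $[-T,T]$, so their squared Hellinger distance is $\lesssim\Delta^4$.

By conditional independence, $\|P_i-\tilde P_i\|_{TV}\lesssim(n\Delta^4)^{1/2}$ for $i=0,1$. This tends to $0$ because $2s\ge\kappa>\kappa'$, and (b) follows.

Finally, $\kappa'<\kappa$ is arbitrary, so (a) and Theorem 2 give (4). □

*Remark 3* In Theorem 3(a), the law of $\varepsilon_j$ depends on $X_j$, as it does for any binary response. Part (b) shows that the exponent is also exact for independent additive errors when $2s\ge\kappa$. For such errors with $2s<\kappa$, we prove only the upper bound.

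*Remark 4* The point $x$ in the proof depends on $n$. Thus (4) holds for the sup-norm risk and for the worst pointwise risk. We do not determine the exponent at a prescribed point.

## 5 Adaptive estimation

The estimator of Theorem 2 uses $\Sigma_k$ and $s$. We now construct one that needs only the design, the bound $T$ and an upper bound $s_0$ for $s$.

Let $K:=\lfloor\log_2n\rfloor$. For $k_0\le k\le K$, obtain $\hat\Sigma_k$ by rounding the entries of

$$\frac1{n-k}\sum_{j=k+1}^nU_{[j]}U_{[j]}^\top-E\,\xi_{[k]}\xi_{[k]}^\top \tag{20}$$

to multiples of $1/n$. If the result is not positive definite, replace it by $I$. Put

$$\hat m_k:=\hat m_{k,\hat\Sigma_k},\qquad\hat e_k:=\ln^9n\,\max_{k_0\le i\le k}\sqrt{V(\hat\Sigma_i)/n}.$$

Following Lepski (1990), let $\hat k$ be the smallest $k\ge k_0$ such that $\|\hat m_k-\hat m_i\|_{\mathcal K}\le4\hat e_i$ for all $k\le i\le K$.

**Theorem 4** *Assume (A1). For every noise satisfying (A2) and every $s\in(0,s_0]$, the conclusions of Theorem 2 hold for $\hat m_{\hat k}$. Under (A3), this estimator therefore attains the minimax exponent in (4).*

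*Proof* The matrix (20) has mean $\Sigma_k$. Each of its entries is an average of variables with uniformly exponential tails. Truncate these variables at $\ln^2n$. This changes their means by $o(1/n)$, and it changes the averages only with probability $e^{-c\ln^2n}$. Now apply Lemma 7 with $q=\lceil\ln^2n\rceil$ and $y=n^{-1/2}\ln^2n$.

It follows that, outside an event of probability $e^{-c\ln^2n}$, one has $\hat\Sigma_k\in\mathcal C_k$ for all $k_0\le k\le K$. Here $\mathcal C_k$ is the set of symmetric matrices with entries in $n^{-1}\mathbb Z$ whose Frobenius distance from $\Sigma_k$ is at most $n^{-1/2}\ln^4n$. It has at most $e^{O(\ln^3n)}$ elements, and all of them are regular for large $n$.

Fix $C\in\mathcal C_k$ and a word $u$. Let $V:=V(C)$, and take $\bar\psi_u$ as in (13). If $\nu_i$ are the eigenvalues of $C^{-1/2}\Sigma_kC^{-1/2}-I$, the chi-square divergence of $N(0,\Sigma_k)$ from $N(0,C)$ is

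$$\chi^2=\prod_i(1-\nu_i^2)^{-1/2}-1\lesssim n^{-1}\ln^8n .$$

Under the noise covariance $C$, the second and fourth moments of $\bar\psi_u(U)$ are at most $V$ and $nV^2$. Changing the covariance to $\Sigma_k$ and using the Cauchy–Schwarz inequality gives

$$|E\hat\gamma_u-\gamma_u|\le T\sqrt{V/n}+T\sqrt{V\chi^2}\lesssim\sqrt{V/n}\,\ln^4n,$$

$$E\bar\psi_u(U_{[j]})^2\le V+\sqrt{nV^2\chi^2}\lesssim V\ln^4n .$$

Apply Lemma 7 with $q=\lceil\ln^4n\rceil$ and $y=\sqrt{V/n}\,\ln^8n$. Then $P(|\hat\gamma_u-E\hat\gamma_u|>y)\le e^{-c\ln^4n}$. This allows a union bound over all $k$, $C$ and $u$. By Lemma 6, outside an event of probability $e^{-c\ln^2n}$,

$$\hat\Sigma_k\in\mathcal C_k\quad\text{and}\quad\|\hat m_k-m\|_{\mathcal K}\le c_5\rho^{ks}+\hat e_k\qquad(k_0\le k\le K). \tag{21}$$

Assume (21). By Lemmas 2(b) and 3, $V(\hat\Sigma_k)=V(\Sigma_k)n^{o(1)}$ uniformly in $k\le K$. Theorem 1 then gives $\hat e_k=n^{-1/2+o(1)}\rho^{-k\kappa/2}$, again uniformly.

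Let $k^*$ be the smallest $k\ge k_0$ with $c_5\rho^{ks}\le\hat e_k$. Since $\rho^{-\kappa}>2$ by (11), such a $k^*\le K$ exists for large $n$, and $\rho^{-k^*}=n^{1/(2s+\kappa)+o(1)}$. For $i\ge k^*$, (21) gives $\|\hat m_i-m\|_{\mathcal K}\le2\hat e_i$. Hence $\hat k\le k^*$, and

$$\|\hat m_{\hat k}-m\|_{\mathcal K}\le\|\hat m_{\hat k}-\hat m_{k^*}\|_{\mathcal K}+\|\hat m_{k^*}-m\|_{\mathcal K}\le6\hat e_{k^*}=n^{-\frac s{2s+\kappa}+o(1)}.$$

All the $o(1)$ terms have deterministic bounds that are uniform over $\mathcal P_s$. This proves (15) for $\hat m_{\hat k}$, and the other claims follow as in Theorem 2. □

Besides the cases in Remarks 3 and 4, two questions remain open. One is the size of the factor $n^{o(1)}$ in (4). The other is the exact exponent when (A3) fails, where Theorem 2 still gives a polynomial upper bound.
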